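# P-MATRIX LINEAR COMPLEMENTARITY PROBLEMS THAT REQUIRE SUM-OF-SQUARES RELAXATIONS OF LINEAR DEGREE

Claude

*Autonomous unpublished manuscript*

The linear complementarity problem $Mx+q\ge 0$, $x\ge 0$, $x^T(Mx+q)=0$ of order $n$ is solved by its sum-of-squares relaxation of degree 2 when $M$ is positive semidefinite, and by that of degree $n+1$ when $M$ is a P-matrix. We show that the second bound has the right order even arbitrarily close to the first case. For every $\kappa>0$ there are P-matrices of handicap at most $\kappa$ that require degree $\Omega(n)$. This holds for any objective function of $x$ that does not depend on $q$, and with any upper bound on the variables exceeding a constant determined by $\kappa$.

The proof inflates an arbitrary problem into an equivalent one with $N$ times as many variables. The inflation preserves the P-property and nearly preserves the handicap. For a P-matrix $M$, one linear objective solves all the inflated problems at a degree that is a small multiple of $N$ if and only if $M$ satisfies Mangasarian's conditions for solvability by an ordinary linear program.

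---

Mangasarian [15, Theorem 1] proved that whenever the linear complementarity problem

$$\text{LCP}\qquad Mx+q\ge 0,\quad x\ge 0,\quad x^T(Mx+q)=0 \tag{1}$$

has a solution in $R^n$, there is a vector $h$ for which the linear program

$$\text{LP}\qquad \underset{x}{\text{Minimize}}\ \ h^Tx\quad\text{subject to}\quad Mx+q\ge 0,\quad x\ge 0 \tag{2}$$

*solves* it, in the sense that the minimum is attained and every minimizer satisfies (1). In that proof $h$ is read off from a solution of (1). An objective can be fixed before $q$ is known if there are $r,s\in R^n$ and matrices $Z_1,Z_2$ with nonpositive off-diagonal elements such that

$$MZ_1=Z_2,\qquad r^TZ_1+s^TZ_2>0,\qquad r,s\ge 0. \tag{3}$$

In that case $h=r+M^Ts$ solves every feasible LCP with matrix $M$ ([14], and [15, Theorem 2] with $c=0$).

The systematic way to go beyond (3) is to strengthen the constraints of the LP by multiplying them together and linearizing. This gives the linear programs of the reformulation-linearization hierarchy [18] and the semidefinite programs of the sum-of-squares hierarchy [11]. Can these solve the LCP at low degree for all P-matrices, the matrices for which (1) always has exactly one solution? We show that they cannot.

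We use a relaxation that contains the constraints of both hierarchies. Write $w$ for $Mx+q$, introduce indicator variables $t\in R^n$, and fix a bound $U\in(0,\infty]$. For $i=1,\dots,n$ consider

$$x_iw_i=x_i(1-t_i)=w_it_i=t_i(1-t_i)=0, \tag{4}$$

$$x_i,\quad w_i,\quad t_i,\quad 1-t_i,\quad Ut_i-x_i,\quad U(1-t_i)-w_i\ \ \ge 0. \tag{5}$$

The last two inequalities are omitted if $U=\infty$. For $d\ge1$ let $E$ be a linear functional on the polynomials in $(x,t)$ of degree at most $d$ such that

$$E(1)=1,\qquad E(pg)=0,\qquad E(p^2g_1\cdots g_j)\ge 0. \tag{6}$$

Here $p$ is any polynomial, $g$ is any polynomial in (4), and $g_1,\dots,g_j$, $j\ge0$, are any polynomials in (5), subject only to the bound on the degree. Let $S_d(M,q)$ be the set of vectors $(E(x_1),\dots,E(x_n))$ so obtained. It is a convex subset of the feasible set of the LP, and it contains every solution of (1) whose components $x_i,w_i$ are at most $U$.

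We say that a function $\varphi:R^n\to R$ *solves the LCP at degree $d$* if the problem

$$\text{RP}\qquad \underset{x}{\text{Minimize}}\ \ \varphi(x)\quad\text{subject to}\quad x\in S_d(M,q) \tag{7}$$

has a minimizer and all its minimizers satisfy (1). By Mangasarian's theorem, no lower bound on $d$ is possible if $\varphi$ may depend freely on $q$. Our lower bounds allow it to depend freely on $M$.

Theorem 1 replaces each variable of a given LCP by $N$ variables. The new problem is equivalent to the old one, but its relaxation of degree proportional to $N$ retains every feasible point of the old one that meets a mild scaling condition. Theorem 2 deduces that, for P-matrices, conditions (3) characterize the success of these relaxations with a linear objective. Theorem 3 gives the linear lower bound on the degree, for an arbitrarily small positive handicap. Problems of bounded handicap are solved in polynomial time by interior point methods [10]. So the theorem also separates those methods from the sum-of-squares hierarchy.

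We know of no earlier unbounded lower bound on the sum-of-squares degree for P-matrix problems. Exponential lower bounds for particular pivoting methods go back to Murty [16]. Recognizing P-matrices and estimating the handicap are hard [5, 13], but this places no limit on a method that is promised a P-matrix. Recent algorithms governed by the handicap are given in [6, 13].

Several ingredients of the proof are known. Lemma 2 is the construction of Grigoriev [7] and Schoenebeck [17], applied to constraints defined by a linear code as in Tulsiani [19]. The idea of turning an unsatisfiable constraint system into a subspace without locally concentrated vectors appears in hardness reductions such as [9], and Lemma 1 is akin to the construction of well-spread subspaces from expanders in [8]. The counting step in Theorem 3 is Blokhuis's proof [1] of the bound in [3] on the Sperner capacity of the cyclic triangle. The main new step is Lemma 3, which places such a system inside a square matrix without destroying the P-property.

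Our notation is as follows. The vector of ones is $e$, the $j$-th unit vector is $e^j$, and $\otimes$ is the Kronecker product. The symbol $\operatorname{av}$ denotes a uniform average. For real functions on a finite set, including vectors, we put $\langle u,v\rangle=\operatorname{av}_i u_iv_i$ and $\|u\|^2=\langle u,u\rangle$. The ordinary Euclidean norm is $|u|$, and the norm of a matrix is its spectral norm.

A P-matrix is a square matrix with positive principal minors. Equivalently, $x_i(Mx)_i\le0$ for all $i$ implies $x=0$. Equivalently again, (1) has exactly one solution for every $q$ [4, Section 3.3]. A matrix has *handicap* at most $\kappa$, or belongs to the class $P_*(\kappa)$ of [10], if

$$x^TMx+\theta\sum_i|x_i(Mx)_i|\ge0\quad\text{for all }x,\qquad\text{where }\theta=\frac{2\kappa}{1+2\kappa}. \tag{8}$$

Handicap zero means that $M$ is positive semidefinite, though not necessarily symmetric.

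We first construct a system of constraints. Let $K\ge4$ be a power of 2, let $k=K-1$, and let $H$ be the vector space over the two-element field with $K$ elements, with its standard dot product. A *system* on $\nu$ variables consists of $L=4096\nu$ *checks*. Check $\ell$ assigns to each nonzero $\chi\in H$ a variable $i(\ell,\chi)\in\{1,\dots,\nu\}$ and a sign $\omega_{\ell\chi}=\pm1$. The $k$ variables of a check are distinct and form a set $I_\ell$. For $\xi\in R^\nu$ define

$$f_\xi(\ell,y)=\sum_{\chi\ne0}(-1)^{\chi\cdot y}\,\omega_{\ell\chi}\,\xi_{i(\ell,\chi)},\qquad y\in H,$$

$$\psi_\ell=\operatorname{av}_y|f_\xi(\ell,y)|,\qquad \sigma_\ell=\big(\operatorname{av}_y f_\xi(\ell,y)^2\big)^{1/2}.$$

Orthogonality of characters gives

$$\operatorname{av}_yf_\xi(\ell,y)=0,\qquad \sigma_\ell^2=\sum_{i\in I_\ell}\xi_i^2,\qquad \max_{i\in I_\ell}|\xi_i|\le\psi_\ell\le\sigma_\ell. \tag{9}$$

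It is essential that the constant in part (ii) below does not depend on $K$.

**Lemma 1** For each $K$ there is a $\rho>0$ such that, for all large $\nu$, there is a system in which every variable occurs in $\Delta=4096k$ checks and

(i) any $j\le\rho\nu$ checks together contain at least $(k-5/4)j$ variables;

(ii) $\operatorname{av}_\ell\psi_\ell^2\ge\|f_\xi\|^2/256$ for every $\xi\in R^\nu$.

**Proof** (The graph) Choose the incidence graph uniformly among simple bipartite graphs with degrees $k$ and $\Delta$. This is the configuration model conditioned on being simple, an event whose probability is bounded away from zero for fixed degrees.

In the configuration model, expose the $kj$ edges of $j$ given checks one at a time, where $j\le\nu/(2k)$. Each edge meets an already reached variable with conditional probability at most $2kj/\nu$. Hence (i) fails with probability at most

$$\sum_{1\le j\le\rho\nu}\binom Lj2^{kj}\Big(\frac{2kj}{\nu}\Big)^{5j/4}\le\sum_{1\le j\le\rho\nu}\big(C(j/\nu)^{1/4}\big)^j,$$

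where $C$ depends only on $K$. If $\rho\le1/(2k)$ and $C\rho^{1/4}\le1/2$, this tends to zero.

By the theorem of Brito, Dumitriu and Harris [2], the second eigenvalue of a uniformly random biregular bipartite graph with these fixed degrees is at most $\sqrt{k-1}+\sqrt{\Delta-1}+o(1)$ with probability tending to one. Fix a graph that satisfies (i) and has second eigenvalue at most $2\sqrt\Delta$. Label the edges at each check by the nonzero $\chi$ in any way. For $g\in R^\nu$ put $(Pg)_\ell=\operatorname{av}_{i\in I_\ell}g_i$. Since $\Delta\nu=kL$, the eigenvalue bound gives

$$\|Pg\|^2\le(\operatorname{av}g)^2+\frac4k\|g\|^2. \tag{10}$$

(The signs) Choose the signs independently and uniformly, and write $\mathbb E$ for expectation. For fixed $y$ we have $f_\xi(\ell,y)=X_\ell^T\xi$, where the $X_\ell$ are independent random vectors with $|X_\ell|^2=k$. The symmetrization and contraction inequalities [12, Lemma 6.3 and Theorem 4.12] give, with further independent random signs $\epsilon_\ell$,

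$$\mathbb E\sup_{\|\xi\|\le1}\Big|\sum_\ell\big(|X_\ell^T\xi|-\mathbb E|X_\ell^T\xi|\big)\Big|\le4\,\mathbb E\sup_{\|\xi\|\le1}\Big|\sum_\ell\epsilon_\ell X_\ell^T\xi\Big|\le4\sqrt{\nu Lk}.$$

Divide by $L$ and average over $y$. It follows that we can fix signs for which

$$\operatorname{av}_\ell\psi_\ell\ \ge\ \operatorname{av}_\ell\mathbb E\psi_\ell-\frac{\sqrt k}{16}\ \ge\ \frac{\operatorname{av}_\ell\sigma_\ell}{\sqrt3}-\frac{\sqrt k}{16}\qquad\text{whenever }\|\xi\|\le1. \tag{11}$$

The second inequality follows from $\mathbb E(X_\ell^T\xi)^4\le3\sigma_\ell^4$ and Hölder's inequality.

(Proof of (ii)) Normalize $\|\xi\|=1$, so that $\|f_\xi\|^2=k$. The set $V=\{i:\xi_i^2>k\}$ has density at most $1/k$.

Suppose first that $V$ carries at least half of $\sum\xi_i^2$. Apply (10) and the Cauchy–Schwarz inequality to the indicator of a subset of $V$ of density $\mu>0$. The subset meets at least a fraction

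$$\frac{\mu^2}{\mu^2+4\mu/k}\ge\frac{k\mu}5$$

of the checks. Integrating over the level sets of $\xi_i^2$ in $V$ gives $\operatorname{av}_\ell\max_{i\in I_\ell}\xi_i^2\ge k/10$. Now (ii) follows from (9).

Otherwise let $g_i=\xi_i^2$ outside $V$ and $g_i=0$ on $V$, and put $\mu=\operatorname{av}g\ge1/2$. Then $\|g\|^2\le k\mu$, so (10) gives $\|Pg\|^2\le\mu^2+4\mu\le9\mu^2$. By Hölder's inequality,

$$\operatorname{av}_\ell\sqrt{(Pg)_\ell}\ \ge\ \frac{\mu^{3/2}}{\|Pg\|}\ \ge\ \frac1{3\sqrt2}.$$

Thus $\operatorname{av}_\ell\sigma_\ell\ge\sqrt k/(3\sqrt2)$. Since $3\sqrt6<8$, (11) gives $\operatorname{av}_\ell\psi_\ell\ge\sqrt k/16$, and (ii) follows by Cauchy–Schwarz. □

Fix such a system and define the affine polynomials

$$\pi_{\ell y}(\xi)=\frac{1+f_\xi(\ell,y)}K,\qquad\text{which satisfy}\quad\sum_y\pi_{\ell y}=1.$$

The next lemma says that, to low degree, the $\pi_{\ell y}$ of each check behave like the indicators of $K$ disjoint events of equal probability.

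**Lemma 2** Let $\nu$ be large and $D=\lfloor\rho\nu/4\rfloor$. There is a linear functional $E_0$ on the polynomials in $\xi$ of degree at most $D$ such that $E_0(1)=1$, $E_0(\xi_i)=0$ for all $i$, and

$$E_0(p^2)\ge0\quad(2\deg p\le D),\qquad E_0\big(p\,(\pi_{\ell y}\pi_{\ell y'}-\delta_{yy'}\pi_{\ell y})\big)=0\quad(\deg p\le D-2). \tag{12}$$

**Proof** A *relation* is a family $\Gamma=(\Gamma_\ell)$ of subsets of $H\setminus\{0\}$, each with sum zero. Relations form a group under symmetric difference. Let $|\Gamma|$ be the number of nonempty $\Gamma_\ell$. Let $\partial\Gamma$ be the set of variables occurring an odd number of times among the $i(\ell,\chi)$ with $\chi\in\Gamma_\ell$, and let $\omega(\Gamma)$ be the product of the corresponding signs. Both $\partial$ and $\omega$ are homomorphisms.

Suppose $|\Gamma|=j\le\rho\nu$. Each nonempty $\Gamma_\ell$ has at least three elements. By Lemma 1(i), at most $2\lfloor5j/4\rfloor$ edges of the $j$ checks lead to a variable shared by two of these checks. Therefore

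$$|\partial\Gamma|\ge3j-2\lfloor5j/4\rfloor\ge j/2. \tag{13}$$

Call $\Gamma$ *short* if $|\Gamma|\le\rho\nu/2$. By (13), distinct short relations have distinct boundaries, and

$$\Gamma,\Gamma'\text{ short},\quad|\partial(\Gamma+\Gamma')|\le D\quad\Longrightarrow\quad\Gamma+\Gamma'\text{ short}. \tag{14}$$

Reduce polynomials by $\xi_i^2=1$ and write $\xi^S=\prod_{i\in S}\xi_i$. For $|S|\le D$ put $E_0(\xi^S)=\omega(\Gamma)$ if $S=\partial\Gamma$ with $\Gamma$ short, and $E_0(\xi^S)=0$ otherwise. Then $E_0(1)=1$. No short relation has a boundary of size one. For $j=1$ this is because the variables of a check are distinct, and for $j\ge2$ it follows from (13). Hence $E_0(\xi_i)=0$.

Call two sets of size at most $D/2$ equivalent if their symmetric difference is the boundary of a short relation. By (14) this is an equivalence relation. Choose $S_0$ in each class and, for $S$ in that class, write $S\triangle S_0=\partial\Gamma_S$ with $\Gamma_S$ short. Then $E_0(\xi^S\xi^{S'})$ equals $\omega(\Gamma_S)\omega(\Gamma_{S'})$ within a class and vanishes between classes. So $E_0(p^2)$ is a sum of squares of real numbers.

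Finally put $\zeta_\chi=\omega_{\ell\chi}\xi_{i(\ell,\chi)}$ and $\zeta_0=1$. For a monomial $p$ of degree at most $D-2$,

$$E_0(p\,\zeta_\chi\zeta_{\chi'})=E_0(p\,\zeta_{\chi+\chi'}).$$

This is immediate if one of $\chi,\chi',\chi+\chi'$ is zero. Otherwise it follows from (14) and the relation $\{\chi,\chi',\chi+\chi'\}$ at check $\ell$. Since $K\pi_{\ell y}=\sum_{\chi\in H}(-1)^{\chi\cdot y}\zeta_\chi$, orthogonality of characters gives the second part of (12). □

We now turn the system into a matrix. Fix an integer $\Lambda\ge1$. Index the coordinates of $R^N$ by the tuples $(\ell,y_1,y_2,y_3,y_4)$ in which $y_1,\dots,y_4\in H$ are distinct. Thus

$$N=N_0\nu,\qquad N_0=4096\,K(K-1)(K-2)(K-3).$$

Define integer matrices $A,B\in R^{N\times2\nu}$ by

$$\begin{aligned}A(\xi,\eta)_{(\ell,y_1,\dots,y_4)}&=\Lambda f_\xi(\ell,y_1)+f_\eta(\ell,y_2),\\ B(\xi,\eta)_{(\ell,y_1,\dots,y_4)}&=f_\xi(\ell,y_3)+\Lambda f_\eta(\ell,y_4).\end{aligned} \tag{15}$$

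By (9), $A^Te=B^Te=0$.

**Lemma 3** Let $0<\varepsilon<1$, and let $K$ be sufficiently large in terms of $\varepsilon$ and $\Lambda$. There is a rational $G\in R^{N\times N}$, of norm at most $4\Lambda+1$ and encoding length polynomial in $N$, such that

$$Ge=G^Te=0,\qquad GA=B.$$

Moreover, for all $a,b\in R$ and $u\perp e$, the vectors $x=ae+u$ and $w=be+Gu$ satisfy

$$ab+\frac{\|u\|^2}{2K}\ \le\ \operatorname{av}_i\,x_iw_i+\varepsilon\operatorname{av}_i|x_iw_i|. \tag{16}$$

**Proof** Given $\xi,\eta$, write $f=f_\xi$, $g=f_\eta$, $u^0=A(\xi,\eta)$ and $v^0=B(\xi,\eta)$. Put

$$R^2=\|f\|^2+\|g\|^2,\qquad \delta=\frac{2\Lambda^2}{K-1}.$$

By (9), the average of $f(\ell,y)g(\ell,y')$ over $\ell$ and distinct $y,y'$ is $-\langle f,g\rangle/(K-1)$. The same holds for the pairs $f,f$ and $g,g$. Hence

$$\tfrac12R^2\le\|u^0\|^2,\ \|v^0\|^2\le2\Lambda^2R^2,\qquad\langle u^0,v^0\rangle=-\frac{\langle\Lambda f+g,\ f+\Lambda g\rangle}{K-1}\ge-\delta R^2. \tag{17}$$

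In particular $A$ is injective, and $F=B(A^TA)^{-1}A^T$ has norm at most $2\Lambda$. Let $\Pi$ be the orthogonal projector onto the vectors orthogonal to both $e$ and the range of $A$. Define

$$G=F-F^T\Pi+\Pi.$$

Since $FA=B$, $\Pi A=0$ and $Fe=F^Te=\Pi e=0$, all the assertions except (16) follow.

Write $u=u^0+u'$ with $u^0=A(\xi,\eta)$ and $u'=\Pi u$. Then $Gu=v^0+(I-F^T)u'$. Because $Fu=v^0$, the cross terms cancel and

$$\langle u,Gu\rangle=\langle u^0,v^0\rangle+\|u'\|^2\ge\|u'\|^2-\delta R^2. \tag{18}$$

We also have

$$\operatorname{av}_i x_iw_i=ab+\langle u,Gu\rangle,\qquad \|u\|^2\le(K-1)\delta R^2+\|u'\|^2. \tag{19}$$

If $\|u'\|^2\ge2\delta R^2$, then (18) and (19) give $\langle u,Gu\rangle\ge\|u'\|^2/2\ge\|u\|^2/(2K)$, and (16) holds.

Suppose therefore that $\|u'\|^2<2\delta R^2$. We claim that for large $K$

$$\operatorname{av}_i|x_iw_i|\ge R^2/8192. \tag{20}$$

Assume $\|f\|\ge\|g\|$. The other case is the same, with $g,y_2,y_4$ in place of $f,y_1,y_3$. With $\psi_\ell,\sigma_\ell$ defined from $f$, put

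$$\tau_\ell(z)=\min\{|z|,\ 512\sigma_\ell\}.$$

This function is even, subadditive and nondecreasing in $|z|$. If $\sigma_\ell>0$, it is at least $|z|-z^2/(2048\sigma_\ell)$. So for every $\lambda\ge1$ and $z\in R$, with $y,y'$ independent,

$$2\operatorname{av}_y\tau_\ell\big(\lambda f(\ell,y)+z\big)\ \ge\ \operatorname{av}_{y,y'}\tau_\ell\big(f(\ell,y)-f(\ell,y')\big)\ \ge\ \psi_\ell-\frac{\sigma_\ell}{1024}. \tag{21}$$

The last step uses Jensen's inequality and the zero mean of $f(\ell,\cdot)$. Inequality (21) is trivial if $\sigma_\ell=0$.

For the moment let $y_1,\dots,y_4$ in (15) be independent. For fixed $\ell$, the quantities $\tau_\ell(a+u^0)$ and $\tau_\ell(b+v^0)$ are then independent. By (21) and $\psi_\ell\le\sigma_\ell$, the mean of their product is at least

$$\frac14\max\Big\{0,\ \psi_\ell-\frac{\sigma_\ell}{1024}\Big\}^2\ \ge\ \frac14\Big(\psi_\ell^2-\frac{\sigma_\ell^2}{512}\Big).$$

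By Lemma 1(ii), the average of this over $\ell$ is at least $\|f\|^2/2048\ge R^2/4096$.

Two corrections are needed. First, the $y$'s fail to be distinct with probability at most $6/K$. Conditioning on distinctness therefore lowers the mean by at most $6\cdot512^2R^2/K$. Second, $u^0,v^0$ must be replaced by $u,Gu$. The function $\tau_\ell$ is 1-Lipschitz and bounded by $512\sigma_\ell$, so by Cauchy–Schwarz this lowers the mean by at most

$$512\|f\|\,\big(\|u'\|+\|(I-F^T)u'\|\big)\le512(2+2\Lambda)\sqrt{2\delta}\,R^2.$$

For large $K$ the two corrections total at most $R^2/8192$. Since $\tau_\ell(z)\le|z|$, this proves (20).

Take $K$ so large that also $\varepsilon/8192\ge2\delta$. Then (18), (19) and (20) give

$$\langle u,Gu\rangle+\varepsilon\operatorname{av}_i|x_iw_i|\ \ge\ \|u'\|^2+\delta R^2\ \ge\ \|u\|^2/K,$$

which implies (16). □

The *inflation* of an LCP $(M,q)$ of order $n$ is the LCP of order $nN$ with data

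$$\hat M=M\otimes\frac{ee^T}N+I\otimes G,\qquad\hat q=q\otimes e. \tag{22}$$

Call a feasible point $x$ of $(M,q)$, with $w=Mx+q$, *$\Lambda$-balanced* if for each $j$ either $x_jw_j=0$ or $1/\Lambda\le x_j/w_j\le\Lambda$. Any finite set of feasible points, for instance the set of all vertices, is $\Lambda$-balanced for large $\Lambda$.

**Theorem 1** Let $0<\varepsilon<1$ and let $\Lambda\ge1$ be an integer. There are positive constants $K,N_0,\gamma$ and, for every large multiple $N$ of $N_0$, a rational $G\in R^{N\times N}$ such that the following hold for every $n$, $M\in R^{n\times n}$ and $q\in R^n$.

(a) The solutions of the inflation are exactly the vectors $x\otimes e$ for which $x$ solves the LCP.

(b) If $M$ is a P-matrix, so is $\hat M$. If $M$ satisfies the inequality in (8) with some $\theta\in[0,1)$, then $\hat M$ satisfies it with $\theta+2\varepsilon$.

(c) If $1\le d\le\gamma N$, then $S_d(\hat M,\hat q)$ contains $x\otimes e$ for every $\Lambda$-balanced feasible point $x$ with $K\max_j\max\{x_j,w_j\}\le U$.

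**Proof** Take $K,N_0,G$ from the preceding construction and put $\gamma=\rho/(10N_0)$. Split $\hat x\in R^{nN}$ into blocks $a_je+u^j$ with $u^j\perp e$. Block $j$ of $\hat M\hat x$ is then $(Ma)_je+Gu^j$.

(a) If $x$ solves the LCP, then $x\otimes e$ clearly solves the inflation. Conversely, let $\hat x$ solve the inflation and put $b=Ma+q$. Averaging within blocks gives $a,b\ge0$. In each block the right side of (16) vanishes. Hence $u^j=0$ and $a_jb_j=0$ for all $j$.

(b) Let $P_j$ and $Q_j$ be the averages over block $j$ of $\hat x_i(\hat M\hat x)_i$ and of its absolute value. By (16),

$$a_j(Ma)_j+\frac{\|u^j\|^2}{2K}\le P_j+\varepsilon Q_j. \tag{23}$$

If $\hat x_i(\hat M\hat x)_i\le0$ for all $i$, the right sides are nonpositive. When $M$ is a P-matrix this forces $a=0$, and then every $u^j=0$. So $\hat M$ is a P-matrix.

The function $z\mapsto z+\theta|z|$ is nondecreasing and 2-Lipschitz, and $|P_j|\le Q_j$. Thus (8) and (23) give

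$$0\le\sum_j\big(a_j(Ma)_j+\theta|a_j(Ma)_j|\big)\le\sum_j\big(P_j+(\theta+2\varepsilon)Q_j\big).$$

This is the second assertion.

(c) We define affine functions $X,W,T$ of $\xi$ to be substituted for the variables $x,w,t$ of the inflation.

If $x_jw_j=0$, let the entries of $X$ and $W$ in block $j$ be the constants $x_j$ and $w_j$. Let those of $T$ be 1 if $x_j>0$, and 0 otherwise.

If $x_jw_j>0$, balancedness provides $\alpha,\beta\ge0$ with $x_j=\Lambda\alpha+\beta$ and $w_j=\alpha+\Lambda\beta$. At coordinate $(\ell,y_1,\dots,y_4)$ of block $j$ put

$$X=K(\Lambda\alpha\,\pi_{\ell y_1}+\beta\,\pi_{\ell y_2}),\qquad W=K(\alpha\,\pi_{\ell y_3}+\Lambda\beta\,\pi_{\ell y_4}),\qquad T=\pi_{\ell y_1}+\pi_{\ell y_2}.$$

These blocks of $X$ and $W$ are $x_je+A(\alpha\xi,\beta\xi)$ and $w_je+B(\alpha\xi,\beta\xi)$. Since $GA=B$ and $A^Te=0$, the equation $W=\hat MX+\hat q$ holds identically in $\xi$.

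Define $E(p)=E_0(p(X,T))$. This is permitted because $2d\le D$ for large $\nu$. Since $E_0(\xi_i)=0$, the vector of first moments of $X$ is $x\otimes e$. It remains to check (6).

Consider a coordinate belonging to check $\ell$, and recall that $\sum_y\pi_{\ell y}=1$. Because $y_1,\dots,y_4$ are distinct, each polynomial in (4) becomes a linear combination of products $\pi_{\ell y}\pi_{\ell y'}$ with $y\ne y'$. The equations in (6) therefore follow from (12).

Each polynomial in (5) becomes $g=\sum_yc_y\pi_{\ell y}$ with all $c_y\ge0$. For the last two polynomials this uses the assumption on $U$. Put $\tilde g=\sum_y\sqrt{c_y}\,\pi_{\ell y}$. By (12), each factor $g_i$ may be replaced in turn by $\tilde g_i^{\,2}$, and the degree never exceeds $2d$. Hence

$$E(p^2g_1\cdots g_j)=E_0\big((p(X,T)\,\tilde g_1\cdots\tilde g_j)^2\big)\ge0.\qquad\square$$

We next characterize when the relaxations of an inflated P-matrix problem succeed with a linear objective. The answer is the same at every degree from 1 to $\gamma N$.

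**Theorem 2** Let $M$ be a P-matrix and $U=\infty$. Form inflations as in Theorem 1, and let $1\le d\le\gamma N$.

(a) There is a linear objective that solves the inflation of $(M,q)$ at degree $d$ for every $q\in R^n$ if and only if $M$ satisfies (3).

(b) Fix $q$, and suppose $\Lambda$ is sufficiently large in terms of $M$ and $q$. Then, for every $h\in R^n$, the objective vector $h\otimes e$ solves the inflation at degree $d$ if and only if the LP with objective $h$ solves the LCP.

**Proof** (Sufficiency) Suppose the LP with objective $h$ solves the LCP, so that its only minimizer is the solution $x^*$. If $\hat x$ is feasible for the inflation, its vector $a$ of block means is feasible for the LP, and $(h\otimes e)^T\hat x=Nh^Ta\ge Nh^Tx^*$. Equality forces $a=x^*$. In that case, in each block, one of the nonnegative vectors $\hat x$ and $\hat M\hat x+\hat q$ has mean zero, and so $\hat x$ solves the inflation.

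The set $S_d(\hat M,\hat q)$ consists of feasible points and contains $x^*\otimes e$. This proves sufficiency in (b). Sufficiency in (a) follows from Mangasarian's result quoted after (3).

(Necessity) Suppose a linear objective solves the inflation of $(M,q)$ at degree $d$, and let $h_j$ be the sum of its coefficients in block $j$. By Theorem 1,

$$h^Tx>h^Tx^*\quad\text{for every $\Lambda$-balanced feasible }x\ne x^*. \tag{24}$$

For (b), choose finitely many feasible points $x\neq x^*$ such that the vectors $x-x^*$ generate the cone of feasible directions at $x^*$. Take $\Lambda$ so large that they are all balanced. Then (24) makes $x^*$ the only minimizer of the LP.

For (a), inequality (24) holds for every $q$. Fix $J\subseteq\{1,\dots,n\}$. Call the components $w_i$, $i\in J$, and $x_i$, $i\notin J$, of a pair $(x,w)$ *nonbasic*, and call the others *basic*. Since the principal minors of $M$ are nonzero, the map from $z$ to the nonbasic components of $(z,Mz)$ is a linear bijection. Let $z^j$ be the preimage of $e^j$.

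We have $z^j_i(Mz^j)_i=0$ for $i\ne j$. The P-property therefore gives $z^j_j(Mz^j)_j>0$. One factor equals 1, so both are positive. Rescale $z^j$ so that the larger factor equals 1.

Choose $(x,w)$ with $x_j=w_j=1$, all other nonbasic components zero, and all other basic components large and positive. Put $q=w-Mx$. Then $x$ is feasible and 1-balanced, and $x-z^j$ solves the LCP. By (24), $h^Tz^j>0$. This holds for every $J$ and $j$.

Now let $q$ be arbitrary and let $J$ be the support of its solution $x^*$. Every feasible point is $x^*$ plus a nonnegative combination of the corresponding $z^j$. So the LP with objective $h$ solves the LCP for every $q$. In particular its dual is feasible, that is, $h=r+M^Ts$ for some $r,s\ge0$.

No representation $h=r'+M^Ts'$ with $r',s'\ge0$ can have $r'_j=s'_j=0$. Otherwise, for $q=e^j-Me^j$, the noncomplementary point $x=e^j$ would be optimal by complementary slackness. By Farkas' lemma there is then a vector $z$ with $h^Tz>0$ and with $z_i\le0$, $(Mz)_i\le0$ for all $i\ne j$. Take it as column $j$ of $Z_1$, and put $Z_2=MZ_1$. This gives (3). □

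**Example 1** Let

$$M_0=\begin{pmatrix}1&0&1\\1&1&0\\0&1&1\end{pmatrix},$$

and read indices modulo 3, so that $M_0e^j=e^j+e^{j+1}$. The matrix has norm 2, and $x^TM_0x=\frac12|x|^2+\frac12(e^Tx)^2$, so it is positive definite.

For $q=-e^j$ the solution is $x=e^j$, with $w=e^{j+1}$. The point $x=e^{j-1}$ has $w=e^{j-1}$, so it is feasible and 1-balanced. No function can prefer $e^j$ strictly to $e^{j-1}$ for all three values of $j$.

Inflating this example gives the lower bound, with no restriction on the form of the function $\varphi$.

**Theorem 3** For every $\kappa>0$ there are positive constants $K,N_0,\gamma$ with the following property. Let $m\ge1$ and let $N$ be a large multiple of $N_0$. There are a rational P-matrix of order $3mN$, with handicap at most $\kappa$ and norm at most 5, and $3^m$ vectors $q$ with entries in $\{0,-1\}$, such that for $d\le\gamma N$ and $U\ge K$ every function $\varphi$ solves at most $2^m$ of these $3^m$ problems at degree $d$.

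In particular, for $m=1$ the order is $n=3N$, and no objective solves all three problems at any degree $d\le\gamma n/3$.

**Proof** Apply Theorem 1 with $\Lambda=1$ and $\varepsilon=2\kappa/(1+2\kappa)$ to the direct sum $M$ of $m$ copies of $M_0$. The P-matrix $\hat M$ acts as $M$ on vectors that are constant within blocks, and as $I\otimes G$ on their orthogonal complement. Its norm is therefore at most 5. Summing (23) over the blocks and using $a^TMa\ge|a|^2/2$ gives

$$\frac{|\hat x|^2}{2K}\le\hat x^T\hat M\hat x+\varepsilon\sum_i|\hat x_i(\hat M\hat x)_i|. \tag{25}$$

So the handicap is at most $\kappa$.

For $J\in\{0,1,2\}^m$ put $x^J=(e^{J_1},\dots,e^{J_m})\otimes e$. The problem with $\hat q=-x^J$ has the unique solution $x^J$. Write $J\to J'$ if $J'_i\in\{J_i,J_i-1\}$ modulo 3 for all $i$. By Example 1 and Theorem 1(c), the relaxation of problem $J$ contains $x^{J'}$ whenever $J\to J'$. Hence, if $\varphi$ solves problem $J$, then

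$$\varphi(x^J)<\varphi(x^{J'})\qquad\text{whenever }J\to J'\text{ and }J'\ne J.$$

Over the three-element field let $p_J(Y)=\prod_i(Y_i-J_i-1)$. Then $p_J(J')\ne0$ exactly when $J\to J'$. Order the problems solved by $\varphi$ according to the value of $\varphi(x^J)$. On these problems the matrix $(p_J(J'))$ is triangular with nonzero diagonal. The corresponding $p_J$ are thus linearly independent. They are multilinear polynomials in $m$ variables, so there are at most $2^m$ of them. □

Taking $m=N$ shows that a list of objectives does not remove the difficulty. For these matrices of order $n$, relaxations of degree up to a constant multiple of $\sqrt n$ need $2^{\Omega(\sqrt n)}$ objectives to cover all $q$.

**Remark 1** Theorem 3 is sharp in the handicap and, up to the constant, in the degree.

If $\kappa=0$, every point $\bar x$ of $S_2(M,q)$ solves the LCP. Indeed,

$$0=E(x^Tw)=\bar x^T(M\bar x+q)+E\big((x-\bar x)^TM(x-\bar x)\big),$$

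and both terms on the right are nonnegative.

If $M$ is any P-matrix and $x^*$ is the solution, then $S_{n+1}(M,q)\subseteq\{x^*\}$, by the usual argument for the last level of the hierarchy (compare [18]). For $J\subseteq\{1,\dots,n\}$ put $t_J=\prod_{i\in J}t_i\prod_{i\notin J}(1-t_i)$. By (6), the vector $E(t_Jx)$ solves the LCP with data $(M,E(t_J)q)$, and $E(t_J)\ge0$. It therefore equals $E(t_J)x^*$. Summing over $J$ gives $E(x)=x^*$.

**Remark 2** The lower bound is not caused by ill-conditioning. The matrices of Theorem 3 satisfy, for every $q$ and $x$, the dimension-free error bound

$$|x-x^*|\le24K\,|\min\{x,\hat Mx+q\}|,$$

where the minimum is taken componentwise. To see this, let $v$ be that minimum and put $z=x-x^*$. The pair $(x-v,\hat Mx+q-v)$ is nonnegative and complementary, so $(z-v)_i(\hat Mz-v)_i\le0$. Hence $z_i(\hat Mz)_i\le v_i(z+\hat Mz)_i$. The right side of (25), applied to $z$, is at most twice the sum of the positive products $z_i(\hat Mz)_i$. Thus $|z|^2/(2K)\le12|v||z|$.

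**Remark 3** The theorems concern the relaxations (6) with an objective that is a function of the projected point $x$. They do not cover objectives involving higher moments, or extended formulations designed for a particular matrix. Nor do they show that P-matrix problems are computationally hard, since the problems of Theorem 3 are solvable in polynomial time [10]. The matrix $G$ is obtained by a probabilistic argument, and the constants have not been optimized.

REFERENCES

1. A. Blokhuis: "On the Sperner capacity of the cyclic triangle", J. Algebraic Combin. 2, 1993, 123-124.

2. G. Brito, I. Dumitriu and K. D. Harris: "Spectral gap in random bipartite biregular graphs and applications", Combin. Probab. Comput. 31, 2022, 229-267.

3. A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li and L. A. Shepp: "The Sperner capacity of linear and nonlinear codes for the cyclic triangle", J. Algebraic Combin. 2, 1993, 31-48.

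4. R. W. Cottle, J.-S. Pang and R. E. Stone: "The Linear Complementarity Problem", Academic Press, Boston, 1992.

5. G. E. Coxson: "The P-matrix problem is co-NP-complete", Math. Prog. 64, 1994, 173-178.

6. M. E.-Nagy and L. A. Végh: "Handicap reduction for linear complementarity problems", arXiv:2605.10701, 2026.

7. D. Grigoriev: "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity", Theoret. Comput. Sci. 259, 2001, 613-622.

8. V. Guruswami, J. R. Lee and A. Razborov: "Almost Euclidean subspaces of $\ell_1^N$ via expander codes", Combinatorica 30, 2010, 47-68.

9. V. Guruswami, P. Raghavendra, R. Saket and Y. Wu: "Bypassing UGC from some optimal geometric inapproximability results", ACM Trans. Algorithms 12, 2016.

10. M. Kojima, N. Megiddo, T. Noma and A. Yoshise: "A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems", Lecture Notes in Computer Science 538, Springer-Verlag, Berlin, 1991.

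11. J. B. Lasserre: "Global optimization with polynomials and the problem of moments", SIAM J. Optim. 11, 2001, 796-817.

12. M. Ledoux and M. Talagrand: "Probability in Banach Spaces", Springer-Verlag, Berlin, 1991.

13. H. Ma, L. A. Végh and A. Vladu: "Newton steps are faster for linear complementarity problems", arXiv:2611.07815, 2026.

14. O. L. Mangasarian: "Linear complementarity problems solvable by a single linear program", Math. Prog. 10, 1976, 263-270.

15. O. L. Mangasarian: "Simplified characterizations of linear complementarity problems solvable as linear programs", Computer Sciences Technical Report 305, University of Wisconsin, Madison, 1977; Math. Oper. Res. 4, 1979, 268-273.

16. K. G. Murty: "Computational complexity of complementary pivot methods", Math. Prog. Study 7, 1978, 61-73.

17. G. Schoenebeck: "Linear level Lasserre lower bounds for certain k-CSPs", Proc. 49th IEEE Symposium on Foundations of Computer Science, 2008, 593-602.

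18. H. D. Sherali, R. S. Krishnamurthy and F. A. Al-Khayyal: "Enumeration approach for linear complementarity problems based on a reformulation-linearization technique", J. Optim. Theory Appl. 99, 1998, 481-507.

19. M. Tulsiani: "CSP gaps and reductions in the Lasserre hierarchy", Proc. 41st ACM Symposium on Theory of Computing, 2009, 303-312.
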